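# Polynomial-time feature extraction in Gaussian functional feature regression, and its limits

Claude

*Autonomous unpublished manuscript*

**Abstract:** In functional feature regression, a response depends through an unknown link on a few principal component scores, which may lie anywhere among the first $K$. We ask how many observations are needed to extract these features in polynomial time when the eigenfunctions are unknown. We consider fully observed Gaussian curves with regularly spaced eigenvalues, a fixed number of relevant scores, and a fixed link whose order (generative leap exponent) is $\ell\ge2$. Given $N$ curves, we recover all features once about $(1+K^2/N)^{\ell/2}$ of them have responses, up to logarithmic factors. If every curve has a response, about $K^{2\ell/(\ell+2)}$ curves suffice. For a single feature, we prove that this exponent is sharp for tests that combine unrestricted unsupervised learning with low-degree polynomials of a separate sample. For smoothed links, a reduction shows that no polynomial-time method improves the exponent, provided the isotropic single-index problem has its conjectured hardness. Neither half of the procedure achieves this alone when $\ell\ge3$. Selecting boundedly many estimated scores requires about $K^2$ curves, and low-degree polynomials without a principal component step require about $K^{\ell/2}$ responses. The last result gives a regression problem in which low-degree polynomials mispredict what is feasible in polynomial time.

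*Key words and phrases:* Average-case reduction, Functional principal component analysis (FPCA), Generative exponent, Low-degree polynomials, Multiple index model.

## 1. Introduction

Regression on curves usually begins by replacing each curve with a few numbers. The leading scores from functional principal component analysis (FPCA) are the common choice, although a component with small variance can be the one that matters for the response (Jolliffe, 1982). This has led to models in which an unknown subset of the components is relevant (Cook et al., 2013; Zhu et al., 2014).

Zhong et al. (preprint) proposed the generalized functional feature regression model, in which a few of the first $K$ scores act on the response through an unknown additive multiple index link. They argued that features should be extracted by using FPCA and the response together, and that this improves on both direct regression and regression on unsupervised scores. Their theory allows noisy, discretely observed curves. However, it concerns the global maximizer of a nonconvex criterion and needs a sample size of larger order than $K^8$. It does not show that the combination achieves anything that its two ingredients cannot.

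Each ingredient has a known barrier. With $N$ curves, the optimal squared error for the $K$th eigenfunction is of order $K^2/N$ (Hall and Horowitz, 2007; Wahl, 2022); Yan and Yao (2026) treat discrete observations. Estimating a relevant score without the response therefore takes about $K^2$ curves. Alternatively, one can fit an index model in $K$ variables. The best known polynomial-time methods then use about $K^{\ell/2}$ responses, where $\ell\ge2$ is an order determined by the link (Damian et al., 2024, 2025). Covariance structure is known to help when the index aligns with a spike (Ba et al., 2023; Mousavi-Hosseini et al., 2023). In our problem the relevant eigenvalues need not stand out from their neighbors.

In this paper we show that the effective dimension of the problem is
$$W=1+K^2/N. \tag{1.1}$$
We assume fully observed Gaussian curves, an eigenvalue spacing condition, a fixed link and a fixed number of relevant scores. Even when FPCA cannot estimate a score, it confines that score to the span of about $W$ consecutive sample scores. A supervised search within such windows recovers the features from about $W^{\ell/2}$ responses. If all curves have responses, about $K^{2\ell/(\ell+2)}$ suffice. For $\ell=4$, this is $K^{4/3}$, whereas both barriers above equal $K^2$.

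Our lower bounds concern a single feature. They cannot be obtained by revealing the covariance, because the problem would then be easy. We show that, given the curves, a relevant eigenfunction remains as diffuse as a random direction in dimension of order $W$. We use this to embed an isotropic single-index problem of nearly that dimension into the functional problem, with any prescribed admissible eigenvalues of finite rank. A separate argument shows that low-degree polynomials cannot replace the FPCA step.

Several tools come from earlier work. Our localization lemma uses relative perturbation theory (Mas and Ruymgaart, 2015; Jirak and Wahl, 2020), and the spreading of eigenvectors over windows is familiar for deformed Wigner matrices (Allez et al., 2014; Benigni, 2020). The supervised step adapts the sequential unfolding method of Damian et al. (2025), using the complex-variable correction of Novick and Stefanski (2002) to handle the unknown covariance. The posterior we study is an orthogonal matrix integral at small coupling, as in Collins et al. (2009). Random rotations appear in the reductions of Brennan and Bresler (2019).

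Section 2 describes the model and the estimating statistics, and Section 3 gives the algorithm. Section 4 states the results, and Section 5 discusses their scope. All proofs are in the Supplementary Material that follows.

## 2. Model and Estimation

### 2.1 Model

Let $Z$ be a centered random element of a separable Hilbert space, for example a vector of square-integrable curves. Let $\Sigma$ be its covariance operator, and write
$$Z=\sum_{j\ge1}\lambda_j^{1/2}u_j\phi_j,\qquad \lambda_1\ge\lambda_2\ge\cdots\ge0,\quad\lambda_K>0, \tag{2.1}$$
with orthonormal eigenfunctions $\phi_j$ and standardized $u_j$. The real response satisfies
$$\mathbf f=H(u_1,\dots,u_K)',\qquad Y\mid Z\sim\mathsf P(\cdot\mid\mathbf f). \tag{2.2}$$
Here $H$ is a $d\times K$ matrix with $HH'=I_d$ and at most $s$ nonzero columns. We call $\mathsf P$ the link. Bernoulli, Poisson and normal responses with mean $g\{\sum_j\psi_j(f_j)\}$, as in Zhong et al. (preprint), are special cases. We observe independent curves $Z_1,\dots,Z_N$ and the responses $Y_1,\dots,Y_n$, where $n\le N$. The eigenvalues, the eigenfunctions, $H$ and $\mathsf P$ are unknown.

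We write $|\cdot|$ for the norm of a vector, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. A *score* is any continuous linear functional of $Z$. The $L^2$ norm is $\|\cdot\|_2$; for an estimated score it is taken over a new curve, with the data fixed.

For a centered Gaussian vector $\mathbf x$ with independent copy $\tilde{\mathbf x}$, define the Hermite tensor
$$\mathrm{He}_j(\mathbf x)=E\{(\mathbf x+\mathrm i\tilde{\mathbf x})^{\otimes j}\mid\mathbf x\}.$$
For $R\in O(d)$ and $0\le t<d$, split $R\mathbf f=(\mathbf v,\mathbf g)$ with $\mathbf v\in\mathbb R^t$. The *order* of the link is the smallest $\ell$ such that, for every $R$ and $t$,
$$E\{\mathrm{He}_j(\mathbf g)\mid Y,\mathbf v\}\not\equiv0\quad\text{for some }1\le j\le\ell. \tag{2.3}$$
This is the generative leap exponent of Damian et al. (2025). For $d=1$ it is the generative exponent of Damian et al. (2024). Put $\bar\ell=\max(\ell,2)$.

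Every order occurs for smooth binary regression. Take $\Pr(Y=1\mid f)=1/2+\beta^{(\ell)}(f)e^{f^2/2}$, where $\beta$ is a sufficiently small multiple of a smooth, compactly supported density. Integration by parts shows that this link has order $\ell$.

### 2.2 Estimation

Set $L=\log N$, $w=\lceil WL^6\rceil$ and $\tau=\lceil\log L\rceil$. Let $(\hat\lambda_a,\hat\phi_a)$ be the eigenpairs of a sample covariance operator $\hat\Sigma$ with $\hat\lambda_a>0$, in decreasing order. A *window* is a set of at most $w$ consecutive indices. Let $\mathcal J$ be the family of unions of at most $s$ windows.

Let $\mathcal T_t$ consist of the functions $\cos\{\omega'(y,v)\}$ and $\sin\{\omega'(y,v)\}$ of $(y,v)\in\mathbb R^{1+t}$, with $\omega\in\tau^{-1}\mathbb Z^{1+t}$ and $|\omega|\le\tau$.

Suppose that $\hat{\mathbf v}=(\hat f_1,\dots,\hat f_t)'$ has been extracted, and let $\mathbf x$ be a vector of $p$ scores. From $n_0$ pairs $(Z_i,Y_i)$ and $n_0$ further curves $\tilde Z_i$, form, for $T\in\mathcal T_t$ and $j\ge1$,
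$$\hat A=\frac1{n_0}\sum_iT\{Y_i,\hat{\mathbf v}(Z_i)\}\,\mathrm{Re}\big[\{\mathbf x(Z_i)+\mathrm i\,\mathbf x(\tilde Z_i)\}^{\otimes j}\big]. \tag{2.4}$$
We regard this tensor as a $p\times p^{j-1}$ matrix. The imaginary parts make it exactly unbiased for $E\{T\,\mathrm{He}_j(\mathbf x)\}$, whatever the covariance of $\mathbf x$.

## 3. Algorithm

**Algorithm 1.** The input is the data and $(K,s,d,\ell)$.

1. Compute $\hat\Sigma$ and its eigenfunctions from the last $\lceil N/2\rceil$ curves.
2. Form $5d$ disjoint batches of size $n_0=\lfloor n/(10d)\rfloor$ from the first $\lfloor n/2\rfloor$ pairs.
3. For $t=0,\dots,d-1$, take five unused batches and do the following.
   - For $J\in\mathcal J$, let $\mathcal S_J$ be the span of $\hat f_1,\dots,\hat f_t$ and the scores $\langle\hat\phi_a,\cdot\rangle$, $a\in J$.
   - In the empirical inner product of the first batch, take an orthonormal basis $\mathbf x_J$ of the orthogonal complement of $\hat f_1,\dots,\hat f_t$ in $\mathcal S_J$. Skip $J$ if this complement is zero.
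   - For $1\le j\le\ell$ and $T\in\mathcal T_t$, compute two independent copies $\hat A_1,\hat A_2$ of (2.4) from the other four batches. Put $\hat M=\hat A_1\hat A_2'$.
   - Choose $(J,j,T)$ to maximize $\|\hat M\|$. Set $\hat f_{t+1}=\theta'\mathbf x_J$, where $\theta$ is a leading left singular vector of that $\hat M$.
4. Return $\hat{\mathbf f}=(\hat f_1,\dots,\hat f_d)'$.

The algorithm uses the curves only through their inner products. It needs $N^{O(s+\ell)}$ arithmetic operations and matrix decompositions, and no starting value. Throughout, polynomial time refers to real arithmetic with matrix decompositions and Gaussian random draws.

## 4. Theoretical properties

Limits are taken as $K\to\infty$. We use the following conditions.

(A1) $Z$ is Gaussian.

(A2) For a fixed $c_0\ge1$,
$$\frac{\lambda_j}{\lambda_{j+1}}\ge1+\frac1{c_0K}\ \ (j<2K),\qquad \sum_{j>2K}\lambda_j\le c_0K\lambda_K,\qquad \lambda_{\lceil K/2\rceil}\le c_0\lambda_K .$$

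(A3) The numbers $d$ and $s$ and the link are fixed, and the link has finite order $\ell$.

Condition (A2) follows from the usual assumptions $\lambda_j\asymp j^{-a}$ and $\lambda_j-\lambda_{j+1}\gtrsim j^{-a-1}$ with $a>1$. It also holds for $2K$ equally spaced eigenvalues in $[1,2]$. Condition (A3) requires no smoothness of the link and no moments of the response.

We first describe what FPCA achieves with fewer than $K^2$ curves.

**Lemma 1.** *Assume (A1), (A2) and $N\ge KL^4$, and compute $\hat\Sigma$ from at least $N/5$ curves. Let*
$$\eta=\tfrac12\max(1/K,\,KL^4/N),\qquad J_k=\{a:|\hat\lambda_a-\lambda_k|\le\eta\lambda_k\}.$$
*For each $k\le K$, with probability tending to one uniformly in $k$, the set $J_k$ is a window and $u_k$ is within $L^2$ distance $1/L$ of the span of $\langle\hat\phi_a,\cdot\rangle$, $a\in J_k$.*

### Main results

**Theorem 1.** *Under (A1)–(A3), if*
$$n\ge W^{\bar\ell/2}L^{4\bar\ell+4}, \tag{4.1}$$
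*then $\min_{R\in O(d)}\|\hat{\mathbf f}-R\mathbf f\|_2\to0$ in probability, uniformly over $\Sigma$ and $H$. When $N=n$, condition (4.1) holds for large $K$ if $n\ge K^{2\bar\ell/(\bar\ell+2)}\log^8K$.*

For the lower bounds we take $d=s=1$ and $f=u_k$. The eigenvalues, the link and $k$ may all be known. Fix an orthonormal basis $(e_j)$. Let $(\phi_1,\dots,\phi_K)$ be a uniformly random orthonormal basis of the span of $e_1,\dots,e_K$, and let $\phi_j=e_j$ for $j>K$. Denote the resulting law of the data by $\mathbb P_k$. Under $\mathbb P_0$, the curves and the responses have the same two marginal laws but are independent. A test is *consistent* if both error probabilities tend to zero.

We compare this with the *isotropic problem* in dimension $m$. There one observes $n$ pairs with $x_i\sim N(0,I_m)$, and tests independence against $y_i\sim\mathsf P(\cdot\mid x_i'\theta)$, where $\theta$ is uniform on $\{\pm m^{-1/2}\}^m$. Define the smoothed link
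$$\mathsf P^\circ(\cdot\mid f)=E\,\mathsf P\big(\cdot\mid f/2+\sqrt3\,\xi/2\big),\qquad\xi\sim N(0,1).$$
Smoothing multiplies $E\{\mathrm{He}_j(f)\mid Y\}$ by $2^{-j}$, so it preserves the order.

**Theorem 2.** *Assume (A1), (A2), $\lambda_j=0$ for $j>2K$, $N\ge K$ and $W\to\infty$. Let $m=\lfloor W/\log^2W\rfloor$. There are an index $k\le K$ and a randomized map from isotropic data to functional data with the following property. Any consistent test of $\mathbb P_0$ against $\mathbb P_k$ with link $\mathsf P^\circ$, composed with the map, is consistent for the isotropic problem with link $\mathsf P$, dimension $m$ and sample size $n$. Given the eigenvalues and one constant depending on $(N,m)$, the map runs in time polynomial in $N$.*

Theorem 2 is unconditional. To deduce hardness from it, we need a hypothesis on a link $\mathsf P$ of order $\ell$.

(H) For every $\epsilon>0$, no polynomial-time test, possibly nonuniform, is consistent for the isotropic problem along a sequence with $m\to\infty$ and $n\le m^{\ell/2-\epsilon}$.

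This is the threshold predicted by Damian et al. (2024), stated for a direction with random signs. It is unproved, and it is meant for noisy links, since lattice methods solve some noiseless problems (Song et al., 2021). Section S5 verifies its low-degree analogue.

**Corollary 1.** *Let $\mathsf P$ satisfy (H), let the curves be as in Theorem 2, and fix $0<\epsilon<1/2$. If $K\le N\le K^{2-\epsilon}$ and $n\le W^{\ell/2-\epsilon}$, then no polynomial-time estimator satisfies the conclusion of Theorem 1 for the link $\mathsf P^\circ$.*

The remaining results need no hardness hypothesis. Call a statistic *direct of degree $D$* if it is a polynomial of degree at most $D$ in the coordinates $\langle Z_i,e_j\rangle$, $i\le N$, $j\le K$. Its coefficients may depend arbitrarily on the responses and on the other coordinates. Call it *two-stage of degree $D$* if the polynomial requirement applies only to $i\le n$. Thus a two-stage statistic may process the curves without responses in any way. The *advantage* of a class is
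$$\sup_F\frac{|\mathbb E_kF-\mathbb E_0F|}{\{\mathrm{var}_0(F)\}^{1/2}},$$
taken over its members with $0<\mathrm{var}_0(F)<\infty$. Vanishing advantage is the standard criterion for the failure of polynomial tests (Hopkins, 2018).

**Theorem 3.** *Assume (A1) and (A3), with $d=s=1$ and $D\ge1$.*

(i) *For any eigenvalues and any $N$, if $D^3n^{2/\ell}=o(K)$, then direct statistics of degree $D$ have vanishing advantage, uniformly over at least half of the indices $k\le K$.*

(ii) *If (A2) holds, $N\ge K$ and $D^4n^{2/\ell}=o(W)$, then two-stage statistics of degree $D$ have vanishing advantage for some $k\le K$.*

(iii) *If (A2) holds, $N\ge\max(2n,KL^4)$ and $n\ge W^{\ell/2}L^{3\ell+1}$, then for every $k\le K$ a two-stage statistic of degree $2\ell$ has diverging advantage and gives a consistent polynomial-time test.*

For a space $\mathcal S$ of scores, let $R_k^2(\mathcal S)$ be the squared multiple correlation of $u_k$ with $\mathcal S$ on a new curve. Let $I(Y;f)$ be the mutual information of the link.

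**Theorem 4.** *Assume (A1), (A2), $d=s=1$ and $N\ge K$. There are $k\le K$ and $C=C(c_0)$ such that every data-dependent space $\mathcal S$ of dimension at most $q$ satisfies*
$$\mathbb E_kR_k^2(\mathcal S)\le C\{q+nI(Y;f)\}/W .$$
*Suppose that $M\ge2$ scores are constructed from the curves alone, and that $\mathcal S$ is spanned by $q$ of them, selected in any way using the responses. Then also $\mathbb E_kR_k^2(\mathcal S)\le Cq(\log M)/W$.*

We spell out three special cases.

**Case 1.** Let $\ell\ge3$ and $N\asymp n\ge K$. Table 1 gives the sample sizes, ignoring factors $K^{o(1)}$ and taking degrees $K^{o(1)}$. The first exponent is strictly smaller than each of the last two.

*Table 1: Sample sizes when the link has order $\ell\ge3$.*

| Procedure | Sample size | Source |
|---|---|---|
| Algorithm 1 | $K^{2\ell/(\ell+2)}$ is sufficient | Theorem 1 |
| Any polynomial-time estimator, under (H) | $K^{2\ell/(\ell+2)}$ is necessary | Corollary 1 |
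| Two-stage polynomial tests, $N=2n$ | $K^{2\ell/(\ell+2)}$ is the threshold | Theorem 3(ii), (iii) |
| Direct polynomial tests | $K^{\ell/2}$ is necessary | Theorem 3(i) |
| Selection of boundedly many FPCA scores | $K^2$ is necessary | Theorem 4 |

**Case 2.** Let $\ell\le2$, which covers the most familiar links, and let $I(Y;f)<\infty$. Then about $W$ responses suffice, and Theorem 4 shows that this is optimal among all estimators, up to logarithmic factors. Curves without responses thus reduce the required number of responses from about $K$ to about $1+K^2/N$.

**Case 3.** If $N\ge K^2$, a power of $\log N$ responses suffices for every link in (A3).

**Remark 1.** Take $2K$ equally spaced eigenvalues in $[1,2]$, a binary link of order $\ell\ge3$, and $N=2n\asymp K^\beta$ with $2\ell/(\ell+2)<\beta<\ell/2$. By Theorem 3, a polynomial-time test is consistent. Yet for at least half of the indices $k$, all polynomials in the data of degree $K^c$ have vanishing advantage when $c<(1-2\beta/\ell)/3$. Adding isotropic Gaussian noise of fixed variance to the predictors preserves the eigenvectors, the order and (A2), so the example does not rely on noiseless structure.

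Buhai et al. (2025) constructed matrix distributions for which an eigenvalue test beats polynomials of polynomially large degree. Here the phenomenon arises in an existing regression model. Since $\mathbb P_0$ is a mixture, the example does not contradict conjectures restricted to product null distributions.

## 5. Concluding Remarks

FPCA is useful well before its individual components are consistent. It reduces the dimension of the supervised problem from $K$ to about $1+K^2/N$. To obtain this benefit, the response must be allowed to combine whole windows of sample scores. A model that is sparse in the population scores should therefore not be fitted with an equally sparse set of estimated scores when $N\ll K^2/\log K$.

Our results assume fully observed, centered Gaussian curves, and they do not cover sparse irregular sampling. They recover the features but not the ranks of the relevant components. The logarithmic factors are not optimized, and we have not studied finite-sample performance. For $\ell\ge3$, optimality among all polynomial-time methods is conditional on (H) and is proved for smoothed links with one feature.

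## Supplementary Material

Constants $C,c>0$ depend only on the fixed quantities in (A2) and (A3), and $K$ is large. We use Gaussian hypercontractivity in the following form. A vector-valued polynomial of degree $j$ in Gaussian variables has $L^r$ norm at most $(r-1)^{j/2}$ times its $L^2$ norm, for $r\ge2$.

### S1. Proof of Lemma 1

Rescale so that $\lambda_k=1$. Put $z=1+\mathrm i\eta$, $B=|\Sigma-z|^{-1/2}$ (defined by functional calculus) and $\Xi=\hat\Sigma-\Sigma$. Since $\eta\le1/2$, we have $\|(\Sigma+I)^{1/2}B\|^2\le3/\eta$.

Consider $\mathrm{tr}(B\Sigma B)=\sum_j\lambda_j/|\lambda_j-z|$. The term $j=k$ is at most $2K$. By (A2), each other term with $j\le2K$ is at most $1+c_0K/|j-k|$, and the terms with $j>2K$ sum to at most $CK$. Hence $\mathrm{tr}(B\Sigma B)\le CKL$.

Koltchinskii and Lounici (2017) show that the sample covariance of $N_0$ Gaussian elements with covariance $\Gamma$ has expected operator-norm error at most $C\{(\|\Gamma\|\,\mathrm{tr}\,\Gamma/N_0)^{1/2}+\mathrm{tr}\,\Gamma/N_0\}$. Thus $E\|B\Xi B\|\le CL^{-3/2}$. With probability tending to one,
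$$\Delta:=\|B\Xi B\|\le L^{-5/4},\qquad\mathrm{tr}(B\hat\Sigma B)\le KL^{3/2}.$$
We work on this event. The operator $B(\Sigma-z)B$ is unitary, so
$$G:=(\hat\Sigma-z)^{-1}=B\Omega B\quad\text{with }\|\Omega\|\le2 .$$

Each $a\in J_k$ gives an eigenvalue of $\hat\Sigma^{1/2}G\hat\Sigma^{1/2}$ of modulus at least $1/(3\eta)$. The trace norm of this operator is at most $2\,\mathrm{tr}(B\hat\Sigma B)$. Therefore $|J_k|\le6\eta KL^{3/2}\le w$.

Let $\hat P$ project onto the span of $\hat\phi_a$, $a\in J_k$. Since $(\hat\Sigma-I)\phi_k=\Xi\phi_k$,
$$(I-\hat P)\phi_k=\chi(\hat\Sigma)G\Xi\phi_k,\qquad\chi(t)=\frac{t-z}{t-1}1\{|t-1|>\eta\},\qquad|\chi|\le\sqrt2 .$$
Now $G\Xi\phi_k=B\Omega(B\Xi B)B^{-1}\phi_k$ and $|B^{-1}\phi_k|=\eta^{1/2}$. It follows that $|(\Sigma+I)^{1/2}G\Xi\phi_k|\le2\sqrt3\Delta$.

Moreover $\pm\Xi\preceq2\Delta(\Sigma+I)$, so $\hat\Sigma+I$ and $\Sigma+I$ agree within a factor of two. As $\chi(\hat\Sigma)$ commutes with $\hat\Sigma+I$, we get $|\Sigma^{1/2}(I-\hat P)\phi_k|\le10\Delta\le1/L$. The left side equals $\|u_k-\langle\hat P\phi_k,\cdot\rangle\|_2$. $\square$

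### S2. Proof of Theorem 1

Condition (4.1) and $N\ge n$ give $N\ge KL^6$. By Lemma 1, with probability tending to one there is $J^*\in\mathcal J$ whose scores approximate each relevant $u_k$ within $1/L$.

Put $\delta_t=L^{-3^{-t}}$. We prove by induction that, with probability tending to one, after $t$ steps there is $R\in O(d)$ such that
$$R\mathbf f=(\mathbf v,\mathbf g),\qquad\|\hat{\mathbf v}-\mathbf v\|_2\le\delta_t .$$
This is trivial for $t=0$. Assume it for some $t<d$, and condition on the data used so far.

*Step 1: whitening.* There are at most $(N+1)^{2s}$ spaces $\mathcal S_J$, each of dimension at most $sw+d$, and $n_0\ge cwL^6$. Apply the Gaussian singular value bounds and a union bound. With probability tending to one, empirical and true squared norms agree within a factor $1\pm1/L$ on all these spaces. We condition on the first batch and on this event. For every $\mathbf x=\mathbf x_J$, in operator norm,
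$$\mathrm{cov}(\mathbf x)=I+O(1/L),\qquad\mathrm{cov}(\mathbf x,\mathbf v)=O(\delta_t). \tag{S.1}$$

*Step 2: sampling error.* Let $\zeta=\mathbf x+\mathrm i\tilde{\mathbf x}$ have dimension $p\le sw$. Since $E\zeta\zeta'=0$, Isserlis' formula gives, for every complex tensor $a$,
$$E|\langle a,\zeta^{\otimes j}\rangle|^2\le j!\,\{2\|\mathrm{cov}(\mathbf x)\|\}^j\|a\|_F^2 . \tag{S.2}$$

Fix $(J,j,T)$, and put $A=E\hat A_1$ and $\Xi_i=\hat A_i-A$. Then $\|A\|_F\le C$ by (S.2). Let $B$ be a fixed matrix with $p^{j-1}$ rows and at most $p^{\bar\ell}$ columns. The matrix $n_0\hat A_1B$ is the real part of a sum of independent copies of $S=T\zeta(B'\zeta^{\otimes(j-1)})'$. By (S.2), hypercontractivity and the Cauchy–Schwarz inequality,
$$\|ESS^*\|\le C\|B\|_F^2,\qquad\|ES^*S\|\le Cp\|B\|^2,\qquad(E\|S\|^r)^{1/r}\le Cr^{j/2}p^{1/2}\|B\|_F .$$

We use the matrix Rosenthal inequality (Chen et al., 2012, Theorem A.1, after symmetrization and dilation). For $d_1\times d_2$ matrices and $r\ge2\log(d_1+d_2+1)$, it states that
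$$\Big(E\Big\|\sum_{i\le n_0}(S_i-ES_i)\Big\|^r\Big)^{1/r}\le C\big\{(rn_0v)^{1/2}+r(n_0E\|S\|^r)^{1/r}\big\},$$
where $v=\max(\|ESS^*\|,\|ES^*S\|)$. Take $r$ to be a large multiple of $L$, and recall that $p\le n_0$. With probability at least $1-N^{-3s}$,
$$\|\Xi_1B\|\le CL^{1+\bar\ell/2}n^{-1/2}(p^{1/2}\|B\|+\|B\|_F),$$
and the same holds for $\Xi_2$.

Taking $B=I$ gives $\|\Xi_2\|\le CL^{1+\bar\ell/2}w^{(\bar\ell-1)/2}n^{-1/2}$. Next take $B=A'$ and, conditionally on $\Xi_2$, $B=\Xi_2'$. Both satisfy $\|B\|_F\le p^{1/2}\|B\|$. A union bound and (4.1) now give, simultaneously for all $(J,j,T)$,
$$\|\hat M-AA'\|\le CL^{1+\bar\ell/2}(w/n)^{1/2}+CL^{2+\bar\ell}w^{\bar\ell/2}/n\le C/L . \tag{S.3}$$

*Step 3: the signal.* Let $\Theta_{j,T}=E\{T(Y,\mathbf v)\mathrm{He}_j(\mathbf g)\}$, arranged as a matrix with $d-t$ rows. Put $\Theta_*=\max_{j,T}\|\Theta_{j,T}\|$, which is at most $C$.

We claim that $\Theta_*\ge c$. By (2.3) and uniqueness of Fourier transforms, for each $R$ there are $j\le\ell$ and $\omega$ with $E\{e^{\mathrm i\omega'(Y,\mathbf v)}\mathrm{He}_j(\mathbf g)\}\ne0$. This expectation is continuous in $(R,\omega)$. It is therefore bounded away from zero on the product of a neighborhood of $R$ and a ball of frequencies. Finitely many of these neighborhoods cover $O(d)$. For large $\tau$ the frequency grid meets every corresponding ball, which proves the claim.

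Each $T$ is $\tau$-Lipschitz. By (S.2), replacing $T(Y,\hat{\mathbf v})$ with $T(Y,\mathbf v)$ changes $A$ by $O(\tau\delta_t)$. Also, $Y$ and $Z$ are independent given $\mathbf f$, and
$$E\{\mathrm{He}_j(\mathbf x)\mid\mathbf f\}=\mathrm{cov}(\mathbf x,R\mathbf f)^{\otimes j}\,\mathrm{He}_j(R\mathbf f).$$
With $C_J=\mathrm{cov}(\mathbf x_J,\mathbf g)$, (S.1) therefore yields
$$A=C_J\,\Theta_{j,T}\,(C_J^{\otimes(j-1)})'+O(\tau\delta_t),\qquad\|C_J\|\le1+O(1/L). \tag{S.4}$$

*Step 4: the selected score is a new feature.* The coordinates of $\mathbf g$ lie within $O(1/L)$ of $\mathcal S_{J^*}$, and their covariances with $\hat{\mathbf v}$ are $O(\delta_t)$. Hence $C_{J^*}'C_{J^*}=I+O(\delta_t)$. By (S.3) and (S.4), the maximum of $\|\hat M\|$ is at least $\Theta_*^2-C\tau\delta_t$.

For the selected triple, the same two equations give
$$\|\hat M\|=|\hat M'\theta|\le|C_J'\theta|\,\Theta_*^2+C\tau\delta_t .$$
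Thus $|C_J'\theta|\ge1-C\tau\delta_t$, whether or not $J=J^*$. With $a=C_J'\theta/|C_J'\theta|$,
$$\|\hat f_{t+1}-a'\mathbf g\|_2^2=\mathrm{var}(\theta'\mathbf x_J)+1-2|C_J'\theta|\le C\tau\delta_t .$$
Append $a'\mathbf g$ to $\mathbf v$. Since $\delta_t+C(\tau\delta_t)^{1/2}\le\delta_{t+1}$, the induction is complete, and $\delta_d\to0$.

For the last assertion, use $W\le2K^2/n$ and $L\le2\log K$ when $n\le K^2$, and $W\le2$ otherwise. $\square$

### S3. What the curves reveal about an eigenfunction

Assume (A1), (A2) and $N\ge K$. Let $p=\lfloor\delta K^2/N\rfloor$ for a small constant $\delta>0$, and suppose $p\ge8$. Then $p\asymp W$ and $p\le\delta K\le\delta N$.

There are at least $K/(4p)$ disjoint blocks of $p$ consecutive indices in $[K/2,K]$. By (A2), $\log\lambda_j$ varies by at most $Cp/K$ on one of them. Choose $k$ in that block and rescale so that $\lambda_k=1$. The diagonal matrix $\Lambda$ of the block's eigenvalues satisfies
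$$\|\Lambda-I\|+\|\Lambda^{-1}-I\|\le Cp/K .$$

Generate the random eigenbasis by drawing a uniform basis and then rotating its block by an independent uniform $O\in SO(p)$. Condition on the first basis. The coordinates outside the block are then independent of $O$, the block coordinates and the responses.

Let $X$ be the $N\times p$ matrix of block coordinates. Its rows are $N(0,O\Lambda O')$ given $O$. Put $S=X'X/N$, and let $\phi$ be the column of $O$ that corresponds to $k$. Then $\mathbf u=X\phi\sim N(0,I_N)$ is the vector of $k$th scores of all the curves.

**Lemma 2.** *If $\delta$ is small enough, there is an event $\mathcal E$, determined by $S$, with $\Pr(\mathcal E^c)\le2e^{-p}$, on which $\|S-I\|\le1/2$ and*
$$E\{\exp(a'\phi)\mid X\}\le\exp(4|a|^2/p)\qquad\text{for all }a\in\mathbb R^p .$$

*Proof.* Let $\mathcal E=\{\|S-I\|\le C(p/N)^{1/2}\}$, with $C$ independent of $\delta$. The probability bound follows from the Gaussian singular value bounds and $p/K\le(p/N)^{1/2}$.

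With respect to Haar measure, the posterior density of $O$ is proportional to $e^{-V}$, where
$$V(O)=\tfrac N2\,\mathrm{tr}\{(S-I)O(\Lambda^{-1}-I)O'\}.$$
Along a geodesic $Oe^{tA}$ with $A$ skew-symmetric, the second derivative of $V$ at $t=0$ is
$$-\tfrac N2\,\mathrm{tr}\big([A,O'(S-I)O]\,[A,\Lambda^{-1}-I]\big).$$
On $\mathcal E$ its absolute value is at most
$$2N\|S-I\|\,\|\Lambda^{-1}-I\|\,\|A\|_F^2\le C\delta^{1/2}p\|A\|_F^2\le p\|A\|_F^2/16 .$$

The Ricci curvature of $SO(p)$ in the Frobenius metric is $(p-2)/4$. The Bakry–Émery criterion states that $\mathrm{Ric}+\mathrm{Hess}\,V\succeq\kappa>0$ implies $Ee^{F-EF}\le\exp\{\mathrm{Lip}(F)^2/(2\kappa)\}$. For both facts, see Anderson et al. (2010, Sections 2.3 and 4.4 and Appendix F). Here we may take $\kappa=p/8$.

The function $a'\phi$ is $|a|$-Lipschitz. Its posterior mean is zero, because changing the signs of $\phi$ and one other column preserves $V$. $\square$

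### S4. Proofs of Theorem 2 and Corollary 1

It suffices to construct the block data $X$, since the first basis and the other coordinates can be simulated independently.

*Step 1: hiding a sign vector in the eigenbasis.* Write $S=U\,\mathrm{diag}(\mu)\,U'$ with $U$ orthogonal. By invariance under rotations of the rows,
$$X=Q\,\mathrm{diag}(N\mu)^{1/2}U',\qquad\mathbf u=Qb,\qquad b=\mathrm{diag}(N\mu)^{1/2}U'\phi, \tag{S.5}$$
where $Q$ is a uniform $N\times p$ orthonormal frame independent of $(S,b)$. Note that $|b|\sim\chi_N$.

The law of $(X,\phi)$ is unchanged if $O$ is uniform on $O(p)$, since we may flip a column other than $\phi$. The posterior is then invariant under left multiplication by orthogonal matrices that commute with $S$. Hence, given $S$ and $(|b_a|)_a$, the signs of the $b_a$ are independent and uniform.

By Lemma 2 and a union bound, with probability tending to one,
$$\max_ab_a^2/|b|^2\le C(\log p)/p\le1/(2m).$$
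Let $\mathcal G$ be the event that this maximum is at most $1/(2m)$. On $\mathcal G$, divide the indices into $m$ groups by placing each in turn in the group with the smallest current sum of $b_a^2$. Every group ends with a sum between $|b|^2/(2m)$ and $3|b|^2/(2m)$.

Let $b^{(g)}$ be the restriction of $b$ to group $g$. Let $\Psi$ be the $p\times m$ matrix with orthonormal columns $b^{(g)}/|b^{(g)}|$, and put $G=\mathrm{diag}(m^{1/2}|b^{(g)}|/|b|)$. Then $G^2\preceq\frac32I$. For $\theta\in\{\pm m^{-1/2}\}^m$, the vector $\mathbf c=G\theta$ has unit length, and $|b|\Psi\mathbf c$ is $b$ with the signs of some groups reversed. This reversal preserves the joint law with $S$.

Consequently, for every fixed $\theta$, the law $\mathbb P_k(\cdot\mid\mathcal G)$ with link $\mathsf P^\circ$ can be generated as follows. Form $X$ by (S.5), set $\bar Q=Q\Psi$, and draw $Y_i\sim\mathsf P(\cdot\mid t_i)$ for $i\le n$, where
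$$\mathbf t\mid S,b,Q\ \sim\ N\big(\tfrac12|b|\bar Q\mathbf c,\ \tfrac34I_N\big). \tag{S.6}$$

*Step 2: constants.* Let $T$ be the positive square root of an $m\times m$ standard Wishart matrix with $N$ degrees of freedom. For a unit vector $\mathbf c$, put
$$\rho_1=\mathbf c'T\mathbf c,\qquad\rho_2=|T\mathbf c-\rho_1\mathbf c|,\qquad\rho_3=|T\mathbf c| .$$
Their law does not depend on $\mathbf c$. Let $\nu=E\rho_2^2/m$, so that their second moments are $N-\nu m$, $\nu m$ and $N$. Since
$$\rho_2\le|(T-N^{1/2}I)\mathbf c|\le N^{-1/2}|(T^2-NI)\mathbf c|,$$
we have $\nu\le1+1/m$.

The map $A\mapsto(A'A)^{1/2}$ is $\sqrt2$-Lipschitz in Frobenius norm (Araki and Yamagami, 1981). The Gaussian Poincaré inequality gives $\mathrm{var}(\rho_i)\le2$. As $\rho_i\ge0$, it follows that
$$E\{\rho_i-(E\rho_i^2)^{1/2}\}^2\le4 . \tag{S.7}$$

Define $\gamma\in[0,\pi/2)$ and $a,\sigma\ge0$ by
$$\tan^2\gamma=\nu(1-m/N),\qquad a^2=\frac{1+\tan^2\gamma}{4(1-\nu m/N)},\qquad\sigma^2=a^2\nu\cos^2\gamma .$$
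Since $m/N\to0$, we have $a^2\le0.6$ for large $K$. Direct calculation gives $\sigma^2=a^2-1/4$ and
$$a\cos\gamma\,\sqrt{N-\nu m}=\tfrac12\sqrt N,\qquad a\cos\gamma\,\sqrt{\nu m}=\sigma\sqrt m,\qquad a\sin\gamma\,\sqrt N=\sigma\sqrt{N-m}. \tag{S.8}$$

*Step 3: the map.* Append independent Gaussian rows to the isotropic design, to obtain an $N\times m$ matrix $X_0$. Simulate $(S,b)$ independently, and return arbitrary data if $\mathcal G$ fails. Otherwise, with a new standard Gaussian matrix $\Xi$, form
$$X_1=aX_0G+\Xi(I-a^2G^2)^{1/2}$$
and its polar decomposition $X_1=Q_0T$. Draw a uniform $N\times m$ frame $Q_1$ orthogonal to $Q_0$, and put
$$\bar Q=Q_0\cos\gamma+Q_1\sin\gamma .$$
Draw $Q$ uniformly among $N\times p$ frames with $Q\Psi=\bar Q$. Return $X$ from (S.5), together with the original responses. The map does not use $\theta$.

Given $(S,b)$, the matrix $X_1$ is standard Gaussian, so $\bar Q$ and $Q$ are uniform. Under the isotropic null hypothesis, the output given $\mathcal G$ therefore has law $\mathbb P_0(\cdot\mid\mathcal G)$.

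*Step 4: the alternative.* The responses are now generated from $\mathbf t=X_0\theta$. Gaussian conditioning gives
$$\mathbf t=aX_1\mathbf c+(1-a^2)^{1/2}\xi_0,$$
where $\xi_0$ is standard Gaussian and independent of $(S,b,X_1,Q)$.

Put $\bar Q_1=Q_0\sin\gamma-Q_1\cos\gamma$. Then $(\bar Q,\bar Q_1)$ is a uniform frame independent of $T$, and $Q_0=\bar Q\cos\gamma+\bar Q_1\sin\gamma$. Given $(S,b,Q)$, it follows that
$$aX_1\mathbf c=(a\rho_1\cos\gamma)\bar Q\mathbf c+(a\rho_2\cos\gamma)\omega_2+(a\rho_3\sin\gamma)\omega_3. \tag{S.9}$$
Here $\omega_2$ is a uniform unit vector in $\bar Q(\mathbf c^\perp)$, and $\omega_3$ is a uniform unit vector orthogonal to the range of $\bar Q$. They are independent of each other and of the $\rho_i$.

Since $\sigma^2+1-a^2=3/4$, the law (S.6) is obtained by adding the same noise $(1-a^2)^{1/2}\xi_0$ to
$$(\tfrac12|b|+\sigma\xi_1)\bar Q\mathbf c+\sigma\chi_{m-1}\omega_2+\sigma\chi_{N-m}\omega_3, \tag{S.10}$$
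where $\xi_1\sim N(0,1)$ and the two chi variables are independent. Each $\chi_j$ is within $O(1)$ of $j^{1/2}$ in $L^2$. By (S.7) and (S.8), the expected squared distance between (S.9) and (S.10) is $O(1)$.

By joint convexity, the Kullback–Leibler divergence between two Gaussian location mixtures with covariance $(1-a^2)I$ is at most the expected squared distance between their coupled means, divided by $2(1-a^2)$. By data processing, the output law $\mathbb Q$ given $\mathcal G$ satisfies $\mathrm{KL}\{\mathbb Q\,\|\,\mathbb P_k(\cdot\mid\mathcal G)\}\le C$. Hence, for every event $\mathcal A$,
$$\mathbb Q(\mathcal A)\le\frac{C+\log2}{\log\{1/\mathbb P_k(\mathcal A\mid\mathcal G)\}} .$$
Since $\Pr(\mathcal G)\to1$, both error probabilities of the composed test vanish. This proves Theorem 2. $\square$

For Corollary 1, note that $Y$ and $f$ are dependent under $\mathsf P^\circ$. There are thus a real $\omega$ and a bounded real function $T_0$ with $ET_0(Y)=0$ and $E\{T_0(Y)e^{\mathrm i\omega f}\}\ne0$.

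Given a consistent estimator $\hat f$, average $T_0(Y_i)e^{\mathrm i\omega\hat f(Z_i)}$ over $\lceil\log K\rceil$ new pairs. The modulus of the average tends to zero under $\mathbb P_0$, and to a positive constant under $\mathbb P_k$. This gives a consistent test.

Apply Theorem 2 with the enlarged sample sizes. Since $W\ge K^\epsilon$, the running time is polynomial in $m$, and at most $m^{\ell/2-\epsilon/2}$ responses are used. This contradicts (H). $\square$

### S5. Proof of Theorem 3

We condition on the coordinates beyond $K$, which are independent of everything else. Let $h_j=\mathrm{He}_j/\sqrt{j!}$ and $\vartheta_j(Y)=E\{h_j(f)\mid Y\}$. For a multi-index $\alpha=(\alpha_1,\dots,\alpha_n)$ with total degree $|\alpha|$, put
$$h_\alpha=\prod_ih_{\alpha_i}(u_{ik}),\qquad\vartheta_\alpha=\prod_i\vartheta_{\alpha_i}(Y_i).$$
For either class of statistics, let $\Pi$ be the $L^2$ projection onto its members that do not involve the responses. The next lemma is a version of the Hermite calculation of Damian et al. (2024).

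**Lemma 3.** *If $\|\Pi h_\alpha\|_2\le\gamma^{|\alpha|/4}$ for $1\le|\alpha|\le D$, then the advantage is at most $\sum_{r=\ell}^D(16\gamma n^{2/\ell})^{r/4}$.*

*Proof.* Fix the eigenbasis, the responses and the curves without responses. These have the same joint law under $\mathbb P_0$ and $\mathbb P_k$. The statistic $F$ is then a polynomial of degree at most $D$ in the standardized scores of the first $n$ curves. Its finite Hermite expansion gives
$$\mathbb E_kF-\mathbb E_0F=\sum_{1\le|\alpha|\le D}\mathbb E_0(F\vartheta_\alpha h_\alpha)=\mathbb E_0\Big(F\sum_{1\le|\alpha|\le D}\vartheta_\alpha\Pi h_\alpha\Big).$$

We have $\|\vartheta_\alpha\|_2\le1$, and $\vartheta_\alpha=0$ unless every nonzero $\alpha_i$ is at least $\ell$. For $|\alpha|=r$ there are thus at most $n^{r/\ell}$ possible supports, and at most $2^r$ multi-indices on each. Terms with different supports are orthogonal under $\mathbb P_0$, since $E\vartheta_j=0$ for $j\ge1$.

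The terms of degree $r$ therefore sum to a variable with squared norm at most $n^{r/\ell}4^r\gamma^{r/2}$. Center $F$, and apply the Cauchy–Schwarz and triangle inequalities. $\square$

The same proof applies to the isotropic problem. There $\|\Pi h_\alpha\|_2^2=E(\theta'\tilde\theta)^{|\alpha|}\le(D/m)^{|\alpha|/2}$, with $\tilde\theta$ an independent copy of $\theta$. This gives the low-degree analogue of (H).

**Proof of (i).** Let $\kappa_1,\dots,\kappa_K$ be the diagonal entries of the orthogonal projector of $\mathbb R^K$ onto $\{(P(\lambda_j))_{j\le K}:\deg P\le D\}$. They sum to at most $D+1$. For at least half of the indices $k$, therefore,
$$P(\lambda_k)^2\le\frac{4D}K\sum_{j\le K}P(\lambda_j)^2\qquad\text{whenever }\deg P\le D. \tag{S.11}$$
Fix such a $k$, a multi-index with $|\alpha|=r\le D$, and a polynomial $G$ in the curves of degree at most $D$ with $\|G\|_2=1$.

In this part, write the first $K$ coordinates of $Z_i$ as $x_i=O\Lambda^{1/2}U_i$. Here $O$ is uniform on $O(K)$, $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_K)$ and $U_i\sim N(0,I_K)$. For a unit vector $z\in\mathbb R^K$, put
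$$h_\alpha[z]=\prod_ih_{\alpha_i}(z'U_i),\qquad\Gamma(z)=E(G\,h_\alpha[z]).$$
Since $E(h_\alpha[z]h_\alpha[\tilde z])=(z'\tilde z)^r$, the map $z^{\otimes r}\mapsto h_\alpha[z]$ extends to an isometry on symmetric tensors. Thus $\Gamma(z)=\langle\boldsymbol\Gamma,z^{\otimes r}\rangle$ for a symmetric tensor with $\|\boldsymbol\Gamma\|_F\le1$.

For a covariance matrix $A$ and a vector $v$, define
$$\Phi(A,v)=(\alpha!)^{-1/2}E\Big\{\prod_i(v'\nabla_{x_i})^{\alpha_i}G\Big\},\qquad x_1,\dots,x_N\text{ independent }N(0,A).$$
This is a polynomial of degree at most $(D-r)/2$ in $A$, and it is homogeneous of degree $r$ in $v$. Gaussian integration by parts gives $\Gamma(z)=\bar\Phi(\Lambda,\Lambda^{1/2}z)$, where $\bar\Phi(A,v)=E_O\Phi(OAO',Ov)$.

By the first fundamental theorem for the orthogonal group (Weyl, 1939), every invariant polynomial is a linear combination of complete contractions. Hence $\bar\Phi$ is a linear combination of products of factors $\mathrm{tr}A^a$ and $v'A^av$, with the same degree bounds. It follows that $\Gamma=0$ for odd $r$. For $r=2h$,
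$$\Gamma(z)=\sum_{j_1,\dots,j_h}P(\lambda_{j_1},\dots,\lambda_{j_h})z_{j_1}^2\cdots z_{j_h}^2,$$
where $P$ is a symmetric polynomial of degree at most $D$.

Let $\beta$ be the vector of multiplicities in $(j_1,\dots,j_h)$. The entry of $\boldsymbol\Gamma$ at $(j_1,j_1,\dots,j_h,j_h)$ is $P(\lambda_{j_1},\dots,\lambda_{j_h})$ multiplied by
$$\frac{h!\,(2\beta)!}{(2h)!\,\beta!}\ge r^{-h}.$$
Therefore $\sum P(\lambda_{j_1},\dots,\lambda_{j_h})^2\le r^{2h}$. Applying (S.11) in each variable gives
$$\{E(Gh_\alpha)\}^2=P(\lambda_k,\dots,\lambda_k)^2\le(4D^3/K)^{r/2}.$$
Lemma 3 applies with $\gamma=4D^3/K$. $\square$

**Proof of (ii).** Use the setting of Section S3, in which $\|\Pi h_\alpha\|_2\le\|E(h_\alpha\mid X)\|_2$. Let $r=|\alpha|$. By hypercontractivity and $e^{-p}\le(r/p)^r$,
$$\|1_{\mathcal E^c}E(h_\alpha\mid X)\|_2\le3^{r/2}(2e^{-p})^{1/4}\le(Cr/p)^{r/4}. \tag{S.12}$$

Next consider a function $\psi(\mathbf u)=R(|\mathbf u|)\mathcal Y(\mathbf u/|\mathbf u|)$. Here $\mathcal Y$ is a spherical harmonic of degree $j$ on $\mathbb R^N$, and both factors have unit $L^2$ norm. Draw $\tilde\phi$ independently from the posterior given $X$. Put $\tilde{\mathbf u}=X\tilde\phi$, and let $\rho$ be the cosine of the angle between $\mathbf u$ and $\tilde{\mathbf u}$.

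The joint law is invariant under rotations of the rows of $X$. Averaging over these rotations gives
$$\|1_{\mathcal E}E(\psi\mid X)\|_2^2=E\{1_{\mathcal E}R(|\mathbf u|)R(|\tilde{\mathbf u}|)P_j(\rho)\}\le E\{1_{\mathcal E}R(|\mathbf u|)^2|P_j(\rho)|\},$$
where $P_j$ is the Gegenbauer polynomial with $P_j(1)=1$.

Laplace's formula states that $P_j(\rho)=E\{\rho+\mathrm i(1-\rho^2)^{1/2}\omega\}^j$, where $\omega$ is a coordinate of a uniform unit vector in $\mathbb R^{N-1}$ (Atkinson and Han, 2012, Chapter 2). Hence $|P_j(\rho)|\le(2|\rho|)^j+(Cj/N)^{j/2}$ for $j\ge1$. On $\mathcal E$ we have $|\rho|\le2|\phi'S\tilde\phi|$. Apply Lemma 2 to $\tilde\phi$ given $(X,\phi)$. For $j\le r$ we obtain
$$\|1_{\mathcal E}E(\psi\mid X)\|_2\le(Cr/p)^{j/4}, \tag{S.13}$$
which is trivial for $j=0$.

It remains to decompose $h_\alpha$ into such functions. Give polynomials on $\mathbb R^N$ the inner product $\langle x^\alpha,x^\beta\rangle=\alpha!\,1\{\alpha=\beta\}$, with norm $|\cdot|$, and let $\Delta$ be the Laplacian. The map $e^{-\Delta/2}$ is an isometry into Gaussian $L^2$, and it sends $g=x^\alpha/\sqrt{\alpha!}$ to $h_\alpha$.

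Homogeneous polynomials of degree $r$ split orthogonally into the spaces $\{|x|^{2l}y\}$, where $y$ ranges over homogeneous harmonic polynomials of degree $j=r-2l$. We have
$$\Delta(|x|^{2l}y)=2l(N+2j+2l-2)|x|^{2l-2}y .$$
So $e^{-\Delta/2}$ maps each such space to multiples of functions $\psi$ as above. Multiplication by $|x|^2$ is adjoint to $\Delta$, so the same identity shows that $|x|^{2l}y$ has norm at least $N^{l/2}|y|$.

The monomial $g$ involves at most $r$ variables, which gives $|\Delta^lg|\le r^{2l}$. Since $\langle g,|x|^{2l}y\rangle=\langle\Delta^lg,y\rangle$, the component of $g$ in the $l$th space has norm at most $(r^4/N)^{l/2}$.

Combining this with (S.12), (S.13) and $p\le N$ gives
$$\|E(h_\alpha\mid X)\|_2\le(Cr/p)^{r/4}+\sum_{0\le l\le r/2}(r^4/N)^{l/2}(Cr/p)^{(r-2l)/4}\le(Cr^4/p)^{r/4}.$$
Lemma 3 applies with $\gamma=CD^4/W$. $\square$

**Proof of (iii).** Use half of the curves without responses to compute $J_k$. Use the other half to orthonormalize its scores empirically, giving $\mathbf x$. Choose a bounded $T$ with $E\{T(Y)\mathrm{He}_\ell(f)\}\ne0$. Split the $n$ pairs into four batches, and put $F=\mathrm{tr}(\hat A_1\hat A_2')$, with $t=0$ and $j=\ell$ in (2.4). Set $F=0$ if $J_k$ is empty or $|J_k|>w$. This is a two-stage statistic of degree $2\ell$.

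Condition on the eigenbasis and the curves without responses. By (S.2), the covariance of $\hat A_i$, viewed as a vector, has norm at most $v=C\|\mathrm{cov}(\mathbf x)\|^\ell/n$. So $F$ has mean $\|A\|_F^2$ and variance at most $2v\|A\|_F^2+w^\ell v^2$.

The matrix $\mathrm{cov}(\mathbf x)$ has the eigenvalues of an inverse normalized Wishart matrix of dimension at most $w=o(N)$. Its norm therefore has bounded moments of every fixed order.

Under $\mathbb P_0$ we have $A=0$, so $\mathbb E_0F=0$ and $\mathbb E_0F^2\le Cw^\ell/n^2\le C/L^2$. Under $\mathbb P_k$,
$$\|A\|_F=|E\{T(Y)\mathrm{He}_\ell(f)\}|\,|\mathrm{cov}(\mathbf x,u_k)|^\ell,$$
which tends in probability to a positive constant by Lemma 1. The advantage is thus at least $cL$. Chebyshev's inequality gives a consistent test. $\square$

### S6. Proof of Theorem 4

The bounds are trivial when $W$ is bounded by a constant, so we may use Section S3. Let $\Pi_{\mathcal S}$ project $\mathbb R^p$ onto the span of the block coordinates of the functionals in $\mathcal S$. Its rank is at most $q$. The eigenvalues in the block are at least $1/2$, so $R_k^2(\mathcal S)\le2|\Pi_{\mathcal S}\phi|^2$.

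For a fixed projector $\Pi_0$ of rank at most $q$, and an independent $\xi\sim N(0,I_p)$, Lemma 2 gives on $\mathcal E$
$$E\{e^{p|\Pi_0\phi|^2/32}\mid X\}=E\{e^{\sqrt p\,\xi'\Pi_0\phi/4}\mid X\}\le Ee^{|\Pi_0\xi|^2/4}\le2^{q/2}.$$

Let $\mathcal I$ be the mutual information between $\phi$ and $\mathcal S$, given the curves and the first basis of Section S3. We use the inequality $E_PF\le\mathrm{KL}(P\|Q)+\log E_Qe^F$. Take $P$ to be the conditional joint law of $(\phi,\mathcal S)$, and $Q$ the product of its marginals. This yields
$$\mathbb E_kR_k^2(\mathcal S)\le64(q+\mathcal I)/p+2e^{-p}.$$

By data processing, $\mathcal I$ is at most the conditional information between $\phi$ and the responses. That is at most the expected divergence of $\prod_i\mathsf P(\cdot\mid u_{ik})$ from the marginal law of the responses, which equals $nI(Y;f)$. In the selection setting, $\mathcal S$ takes at most $M^q$ values given the curves, so $\mathcal I\le q\log M$. Since $p\asymp W$, both bounds follow. $\square$

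## References

Allez, R., J. Bun, and J.-P. Bouchaud (2014). The eigenvectors of Gaussian matrices with an external source. *arXiv:1412.7108*.

Anderson, G. W., A. Guionnet, and O. Zeitouni (2010). *An Introduction to Random Matrices*. Cambridge University Press.

Araki, H. and S. Yamagami (1981). An inequality for Hilbert–Schmidt norm. *Commun Math Phys 81*, 89–96.

Atkinson, K. and W. Han (2012). *Spherical Harmonics and Approximations on the Unit Sphere: An Introduction*. Springer.

Ba, J., M. A. Erdogdu, T. Suzuki, Z. Wang, and D. Wu (2023). Learning in the presence of low-dimensional structure: a spiked random matrix perspective. *NeurIPS*.

Benigni, L. (2020). Eigenvectors distribution and quantum unique ergodicity for deformed Wigner ensemble. *Ann Inst H Poincaré Probab Stat 56*, 2822–2867.

Brennan, M. and G. Bresler (2019). Optimal average-case reductions to sparse PCA: from weak assumptions to strong hardness. *COLT*.

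Buhai, R.-D., J.-T. Hsieh, A. Jain, and P. K. Kothari (2025). The quasi-polynomial low-degree conjecture is false. *FOCS*.

Chen, R. Y., A. Gittens, and J. A. Tropp (2012). The masked sample covariance estimator: an analysis using matrix concentration inequalities. *Inf Inference 1*, 2–20.

Collins, B., A. Guionnet, and E. Maurel-Segala (2009). Asymptotics of unitary and orthogonal matrix integrals. *Adv Math 222*, 172–215.

Cook, R. D., I. S. Helland, and Z. Su (2013). Envelopes and partial least squares regression. *JR Stat Soc B 75*, 851–877.

Damian, A., J. D. Lee, and J. Bruna (2025). The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. *arXiv:2506.05500*.

Damian, A., L. Pillaud-Vivien, J. D. Lee, and J. Bruna (2024). Computational-statistical gaps in Gaussian single-index models. *arXiv:2403.05529*.

Hall, P. and J. L. Horowitz (2007). Methodology and convergence rates for functional linear regression. *Ann Stat 35*, 70–91.

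Hopkins, S. B. (2018). *Statistical Inference and the Sum of Squares Method*. PhD thesis, Cornell University.

Jirak, M. and M. Wahl (2020). Perturbation bounds for eigenspaces under a relative gap condition. *Proc Am Math Soc 148*, 479–494.

Jolliffe, I. T. (1982). A note on the use of principal components in regression. *JR Stat Soc C 31*, 300–303.

Koltchinskii, V. and K. Lounici (2017). Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli 23*, 110–133.

Mas, A. and F. Ruymgaart (2015). High-dimensional principal projections. *Complex Anal Oper Theory 9*, 35–63.

Mousavi-Hosseini, A., D. Wu, T. Suzuki, and M. A. Erdogdu (2023). Gradient-based feature learning under structured data. *arXiv:2309.03843*.

Novick, S. J. and L. A. Stefanski (2002). Corrected score estimation via complex variable simulation extrapolation. *J Am Stat Assoc 97*, 472–481.

Song, M. J., I. Zadik, and J. Bruna (2021). On the cryptographic hardness of learning single periodic neurons. *NeurIPS*.

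Wahl, M. (2022). Lower bounds for invariant statistical models with applications to principal component analysis. *Ann Inst H Poincaré Probab Stat 58*, 1565–1589.

Weyl, H. (1939). *The Classical Groups*. Princeton University Press.

Yan, S. and F. Yao (2026). Functional principal component analysis: minimax optimality from sparse to dense designs and beyond. *arXiv:2611.24228*.

Zhong, Q., W. Liu, L. Liu, H. Liang, and H. Lin (preprint). Generalized functional feature regression models. *Statistica Sinica*, doi:10.5705/ss.202022.0379.

Zhu, H., F. Yao, and H. H. Zhang (2014). Structured functional additive regression in reproducing kernel Hilbert spaces. *JR Stat Soc B 76*, 581–603.
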